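# The Price of Optimistic Sampling: Tight Regret Bounds for the Maximum of $M$ Value Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic sampling, as in the LSVI-PHE algorithm of Ishfaq et al. (2021), explores by acting greedily on the maximum of $M$ value estimates. Its stated guarantee for $d$-dimensional linear MDPs uses $M=\tilde O(d)$ and grows as $d^{3/2}\sqrt K$ over $K$ episodes, a factor $\sqrt d$ above the minimax rate. We determine how much can be gained by choosing the estimates in any other way before the initial state is revealed. If the learner hides $b$ nats of randomness per episode from the adversary who picks that state, its worst-case regret at horizon $H$ is $\Omega\big(Hd^{3/2}\sqrt{K/(b+\log (eM))}\big)$, as long as $b+\log(eM)$ is at most a small multiple of $d$. Up to logarithms, we match this bound in every parameter for problems with one decision per episode. For general linear MDPs with $b=0$ and large $K$, we match it up to a further factor $H$. When $b=0$, sublinear regret is possible exactly when $M\ge d$. For a bounded convex class of eluder dimension $\tilde O(d)$, exponentially many estimates are necessary.

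## 1 Introduction

An agent that explores by optimism must represent an optimistic value function. Upper-confidence-bound (UCB) methods do so with a bonus. In linear MDPs this approach attains the minimax regret $\tilde\Theta(d\sqrt{H^3K})$ for large $K$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023). However, maximizing a bonus over a large action set can be intractable.

Ishfaq et al. (2021) replace the bonus by the maximum of $M$ perturbed regressors, so that choosing an action takes $M$ linear optimizations. For their algorithm, LSVI-PHE, they state a regret bound of $\tilde O(d^{3/2}H^2\sqrt K)$ with $M=\tilde O(d)$. Their regressors do not depend on the current initial state, and their optimism argument covers all states and actions at once. The argument therefore never needs the noise to be hidden from the adversary. It is natural to hope that better perturbations would give a guarantee of this kind with fewer regressors, or without the extra $\sqrt d$.

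The known negative results do not exclude this, because they concern particular sampling rules (Hamidi & Bayati, 2020; Janz et al., 2026). In fact, a single carefully drawn parameter gives regret $\tilde O(d\sqrt K)$ in contextual linear bandits, provided that the adversary cannot see it (Zhang, 2022). A limit on the whole approach must therefore account for hidden randomness as well as for $M$.

In this work, we prove such a limit. We allow the learner any estimator, unlimited computation and full knowledge of the actions it did not play. The regret is then governed by one number,
$$\ell=b+\log(eM),$$
where $b$ is the hidden entropy spent per episode on average. The price of acting on a maximum is a factor $\sqrt{d/\ell}$ in regret. Removing it takes either nearly exponentially many estimates or nearly $d$ fresh hidden bits per episode. Without hidden randomness, $d-1$ estimates force linear regret, while $d$ estimates already achieve the rate $d^{3/2}\sqrt K$. Thus, for guarantees that do not rely on hiding the noise, the ensemble size of LSVI-PHE and its dependence on $d$ are both optimal up to logarithms among polynomial-size ensembles.

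Our adversary offers a set containing many valuable actions, together with decoys that every likely estimate prefers to them. The set is built without knowledge of the true parameter, so inspecting it teaches the learner nothing. The decoys are arranged on several scales, so that playing an action of large norm $r$ costs about $r^2\ell$ nats of hidden entropy.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$, and $\mathbb B$ for the Euclidean unit ball. Logarithms are natural, and $c,C,C_1,\dots$ are positive absolute constants. The notation $\tilde O$ hides powers of $\log(dHK/\delta)$.

We use the episodic model of Ishfaq et al. (2021), whose state and action spaces may be uncountable. It has horizon $H$, kernels $\mathbb P_h$ and rewards $r_h\in[0,1]$. The value functions $V_h^\pi,V_h^*,Q_h^*$ are defined as usual, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

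**Definition 2.1** (Linear MDP; Jin et al., 2020). There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that $r_h=\phi^\top w_h$ and $\mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h(\cdot)$. Here $\|w_h\|\le\sqrt d$ and $\|\int V\,d\mu_h\|\le\sqrt d\,\|V\|_\infty$. We assume that $d\ge2$ and that each set $\phi(s,\mathcal A)$ is compact.

**Definition 2.2** ($M$-ensemble algorithm). Before seeing $s_1^k$, the algorithm chooses vectors $\Theta^k=(\theta_h^{k,m})_{h\in[H],m\in[M]}$ by an arbitrary randomized rule. It then plays
$$a_h^k\in\arg\max_a\ \max_{m\in[M]}\ \phi(s_h^k,a)^\top\theta_h^{k,m}.$$
If a designated default action $a_0$ is a maximizer, it is played. Other ties are broken by any fixed rule.

Some convention on ties is needed, since every policy is greedy for the zero function. LSVI-PHE fits the definition when ties caused by its truncation are resolved by the untruncated values.

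The algorithm may use public and private coins. The *view* $\mathcal G^k$ consists of the first $k-1$ trajectories and the public coins drawn up to the choice of $\Theta^k$. The adversary knows the algorithm and chooses $s_1^k$ as a function of $\mathcal G^k$.

**Definition 2.3** (Secrecy). The algorithm has secrecy at most $b$ if, for every MDP and adversary,
$$\sum_{k=1}^K\mathrm{Ent}(\Theta^k\mid\mathcal G^k,\Theta^1,\dots,\Theta^{k-1})\le bK.$$
Here $\mathrm{Ent}$ is Shannon entropy, taken to be infinite for laws that are not discrete.

Three examples show the scope of the definition.

- A deterministic algorithm has $b=0$. So does any algorithm whose ensemble is visible to the adversary.
- An algorithm that uses $B$ private fair bits in total has $b\le B/K$. Each term of the sum is at most the drop in the conditional entropy of those bits.
- An algorithm that stores its ensemble in $p$ bits and changes it at most $S$ times has $b\le(S+1)(p+\log K)/K$. This follows by counting the possible sequences of ensembles.

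**Additional notations.** For a compact set $X$, let $J_X(v)=\max_{y\in X}\langle y,v\rangle$ and $X^\circ=\{v:J_X(v)\le1\}$. We set $n=d-1$, $\ell=b+\log(eM)$ and $\kappa=\max\{1,\sqrt{d/\ell}\}$.

## 3 Construction: Decoy Menus

We first describe the hard MDPs, which are indexed by an unknown vector $\vartheta\in\mathbb R^n$.

**Definition 3.1** (Menu MDP). Fix $R>0$ and $\vartheta$ with $R\|\vartheta\|\le1/4$. The states are $s_+$, $s_-$ and the *menus*, which are the compact sets $D\subseteq R\mathbb B\subset\mathbb R^n$ containing $0$. The actions are the points $x\in R\mathbb B$, and $a_0=0$. The features are $\phi=(1,z)/\sqrt2$, where
$$z(D,x)=\mathbf 1\{x\in D\}\,x/R,\qquad z(s_\pm,x)=\pm e_1.$$
At step 1, $r_1=0$ and $\mathbb P_1(s_\pm\mid s,a)=\frac12\pm R\langle z,\vartheta\rangle$. At later steps, $r_h=(1+z_1)/2$ and $\mathbb P_h(s_\pm\mid s,a)=(1\pm z_1)/2$.

This is a linear MDP with $\|w_h\|\le1$ and $\|\int V\,d\mu_h\|\le\sqrt2\|V\|_\infty$. From step 2 on, $s_+$ and $s_-$ are absorbing, with rewards 1 and 0. Playing $x$ from an initial menu $D\ni x$ therefore has regret
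$$(H-1)\big(J_D(\vartheta)-\langle x,\vartheta\rangle\big).\tag{1}$$

On a menu, each step-1 member of the ensemble is an affine function $c_m+\langle u_m,x\rangle$. If $u_m\ne0$, we call $u_m/\|u_m\|$ its *direction*.

Suppose $\ell<n$, and let $j_*\ge1$ be the least integer with $4^{j_*}\ell\ge n$. Set $R=2^{j_*+1}\le4\sqrt{n/\ell}$ and $\gamma=1+1/j_*$.

> **Algorithm 1: The adversary in episode $k$**
>
> 1. For each unit vector $v$, let $\nu_k(v)=\Pr(\text{some step-1 member of }\Theta^k\text{ has direction }v\mid\mathcal G^k)$.
> 2. Set $X_0=\mathbb B$.
> 3. For $j=0,\dots,j_*-1$, set
>    - $U_j=\{v:\nu_k(v)\ge\exp(-4^j\ell)\}$,
>    - $Y_j=\{y\in2^{j+1}\mathbb B:\ \gamma\langle y,v\rangle\le J_{X_j}(v)\text{ for all }v\in U_j\}$,
>    - $X_{j+1}=X_j\cup Y_j$.
> 4. Set $X^k=X_{j_*}$ and choose the menu $s_1^k=X^k+\mathbb B$.

Each stage adds longer actions, but only ones that the likely directions will reject. The final sum with $\mathbb B$ makes the played action reveal the direction that selected it.

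### 3.1 A Matching Algorithm for Linear MDPs

Our learner replaces the Gaussian perturbations of LSVI-PHE by the vertices of a polytope. Transition probabilities sum to one, so some vector $o$ satisfies $\phi^\top o\equiv1$, and the learner can compute one from $\phi$. Shifting every estimate along $o$ does not change the policy. The polytope therefore needs only $n=d-1$ dimensions, which is why $d$ vertices can suffice.

The vertex set $Z\subset\mathbb R^n$, with $|Z|\le M$, and the parameters $\alpha,\beta$ are specified in Appendix B. Write $\phi_h^k=\phi(s_h^k,a_h^k)$ and
$$\Lambda_h^k=I+\sum_{\tau<k}\omega_h^\tau\phi_h^\tau(\phi_h^\tau)^\top,\qquad\omega_h^k=\min\big\{1,\ \alpha/\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}\big\}.$$

> **Algorithm 2: LSVI with a polytope ensemble**
>
> Set $V_h^0\equiv H$ for $h\le H$, and $V_{H+1}^k\equiv0$. Episode $k$ is an *update* if $k=1$ or some $\det\Lambda_h^k$ has more than doubled since the last update. In an update, for $h=H,\dots,1$:
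>
> 1. Set $\hat\theta_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\omega_h^\tau\phi_h^\tau\,[r_h^\tau+V_{h+1}^k(s_{h+1}^\tau)]$.
> 2. Choose a square matrix $A$ with $A^\top\Lambda_h^kA=I$ and first column $o/\|o\|_{\Lambda_h^k}$.
> 3. Publicly draw a uniformly random orthogonal $n\times n$ matrix $O$.
> 4. Take the members $\hat\theta_h^k+\beta A(1,Oz)$, $z\in Z$. Let $Q_h^k$ be the maximum of their linear functions.
> 5. Set $V_h^k(\cdot)=\min\{V_h^{k-1}(\cdot),\max_aQ_h^k(\cdot,a)\}^+$.
>
> In other episodes, keep all members and value functions. Always act greedily on $Q_h^k$.

## 4 Theoretical Analysis

We state the results here and give complete proofs in the appendix.

### 4.1 Lower Bound for Linear Function Class

The first lemma concerns the geometry of the menus.

**Lemma 4.1** (Informal Lemma on Decoys). *A direction in $U_j$ selects a point of $X^k$ with norm at most $2^j$. Nevertheless, $J_{X^k}(v)\gtrsim\sqrt{d/\ell}$ for all but an exponentially small fraction of unit vectors $v$.*

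Long actions carry more information about $\vartheta$, but only unlikely directions select them. The secrecy budget limits how often this happens.

**Lemma 4.2** (Informal Lemma on Information). *The first actions $x_k=a_1^k$ satisfy $\mathbb E\sum_k\|x_k\|^2=O(K)$. Under a truncated Gaussian prior of scale $\epsilon$, the view carries $O(\epsilon^2K)$ nats of information about $\vartheta$.*

For $\epsilon\asymp\sqrt{d/K}$, this is too little information to steer the exceptional set of Lemma 4.1 onto $\vartheta$. This gives our main result.

**Theorem 4.3.** *There are absolute constants $c_0,c>0$ such that the following holds. Let $H\ge2$, $b+\log(eM)\le c_0d$ and $K\ge16d^3$. For every $M$-ensemble algorithm with secrecy at most $b$, there are a menu MDP and an adversary for which*
$$\mathbb E\,\mathrm{Regret}(K)\ \ge\ c\,H\,d^{3/2}\sqrt{\frac{K}{b+\log(eM)}}.$$

With fewer than $d$ members and no secrecy, the adversary can stop learning altogether.

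**Theorem 4.4.** *Let $H\ge2$ and $M\le d-1$. For every $K$ and every $M$-ensemble algorithm with secrecy $0$, there are a menu MDP and an adversary using two-point menus for which $\mathbb E\,\mathrm{Regret}(K)\ge(H-1)K/(11\sqrt d)$.*

### 4.2 Matching Regret Bounds

**Theorem 4.5.** *Let $M\ge d$, $b=0$ and $\delta\in(0,1/2]$. Algorithm 2 is an $M$-ensemble algorithm with secrecy $0$. In every linear MDP and against every adversary, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le\tilde O\big(\kappa\,dH^2\sqrt K+d^7H^4K^{1/4}\big).$$

Call a linear MDP *one-decision* if the actions after the first affect neither rewards nor transitions. Such a problem is a contextual linear bandit. Menu MDPs are of this type.

**Theorem 4.6.** *If $M\lfloor e^b\rfloor\ge2d$, there is an $M$-ensemble algorithm with secrecy at most $b$ whose expected regret is $\tilde O(\kappa\,dH\sqrt K)$ in every one-decision linear MDP, against every adversary.*

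**Remark 4.7.** For secrecy $0$, fixed $H$ and large $K$, the optimal regret is thus linear in $K$ when $M<d$, and is $\tilde\Theta(d^{3/2}\sqrt{K/\log M})$ when $d\le M\le e^{c_0d-1}$. This conclusion does not use the regret bound of Ishfaq et al. (2021). Their concentration step covers value functions built from one linear function, although the algorithm uses a maximum of $M$, so we prove Theorem 4.5 independently.

**Remark 4.8.** The loss comes from the maximum, and not from the number of parameters. The UCB score $\phi^\top\hat\theta+\beta\|\phi\|_{\Lambda^{-1}}$ is a deterministic function of only $d+1$ linear functions. It attains $\tilde O(dH\sqrt K)$ on one-decision problems, even with $\tilde O(d)$ policy changes (Abbasi-Yadkori et al., 2011). In contrast, consider an ensemble of polynomial size and precision that changes $o(K)$ times. By Theorem 4.3 it suffers $\tilde\Omega(d^{3/2}H\sqrt K)$ for large $K$, even if the adversary sees only the trajectories.

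**Remark 4.9.** Theorem 4.3 does not apply to LSVI-PHE when its Gaussian noise is both fresh and hidden in every episode. Theorem 4.6 shows that a bound for all ensemble algorithms cannot avoid such a restriction.

### 4.3 Lower Bound for General Function Approximation

The general algorithm $\mathcal F$-LSVI-PHE draws its members from a bounded class $\mathcal F$. Boundedness makes the required ensemble size far larger.

**Theorem 4.10.** *For every $n$, there are a family of MDPs with $H=2$ and a convex class $\mathcal F$ of $[0,3]$-valued functions with the following properties. The class contains $r_h+\mathbb P_hV$ for every MDP in the family and every $V:\mathcal S\to[0,2]$. Its eluder dimension and log covering number at scale $\varepsilon\le1$ are $O(n\log(2/\varepsilon))$. Moreover:*

*(a) Every algorithm of secrecy $0$ that acts on the maximum of $M$ members of $\mathcal F$ has worst-case expected regret at least $\frac K4(1-Me^{-n/32})$.*

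*(b) For every regularizer and noise level, $\mathcal F$-LSVI-PHE with hidden noise has expected regret at least $\frac K4(1-KMe^{-n/32})$ on some MDP of the family with a fixed initial state.*

The anti-concentration condition of Ishfaq et al. (2021, Assumption 3) therefore cannot be dropped from their general theorem, even for convex classes.

## 5 Related Works

**Optimism from Finitely Many Estimates.** Dani et al. (2008) enclose the confidence ellipsoid in a cross-polytope with $2d$ vertices and obtain regret $\tilde O(d^{3/2}\sqrt K)$ in linear bandits. Algorithm 2 extends that idea. Repeated sampling for optimism was used by Agrawal & Jia (2017) and Oh & Iyengar (2019). Kitamura et al. (2026) ask how large an ensemble their maximum of perturbed estimates needs in order to match UCB. When the perturbations are public, Theorem 4.3 shows that $\log M=\tilde\Omega(d)$ is necessary for any such method.

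**Lower Bounds.** Hamidi & Bayati (2020) show that linear Thompson sampling can fail without variance inflation. Janz et al. (2026) show that ensemble sampling with at most $d/2$ members can have linear regret on the unit ball. These are the closest results to ours that we know. They concern specific update rules, and they need no adversary that reacts to the ensemble. Ours cover every update rule and do use such an adversary. The distinction matters: on a fixed action set, Gopalan (2026) obtains $O(d\sqrt K)$ regret with one sampled parameter per round.

**Techniques.** Hiding a large body behind finitely many directions goes back to Elekes (1986) and Bárány & Füredi (1987). Our construction is a multiscale version that ties action length to entropy and remains effective when the body is disclosed. The proof of Theorem 4.5 borrows monotone values, rare updates and the split around $V^*$ from He et al. (2023), and uncertainty weights from He et al. (2022). Block constructions of polytopes around the ball are classical (Kochol, 1994). Theorem 4.6 combines the optimistic exponential weights of Zhang (2022) with unbiased rounding to polytope vertices, as in Gandikota et al. (2021).

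## 6 Conclusion

Acting on the maximum of $M$ linear estimates costs a factor $\sqrt{d/(b+\log(eM))}$ in regret, however the estimates are produced. Without hidden randomness, $d$ estimates are necessary and sufficient for learning, and polynomially many more leave the exponent $3/2$ unchanged. Two questions remain open for general linear MDPs: the factor $H$ between our bounds, and a matching upper bound for large $b$.

## A Lower Bounds with Linear Function Approximation

We first check that Algorithm 1 does not depend on $\vartheta$. Suppose that this holds before episode $k$. The joint law of the view and the private coins then depends on $\vartheta$ only through the likelihood
$$\prod_{\tau<k}\Big(\tfrac12\pm\langle x_\tau,\vartheta\rangle\Big),\tag{2}$$
where $x_\tau=a_1^\tau$ and the signs record the states $s_2^\tau$. By the tie rule, $x_\tau$ always belongs to the menu. The likelihood is a positive function of the view. Hence the conditional law of the private coins given the view does not depend on $\vartheta$, and neither does $\nu_k$.

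### A.1 Geometry

**Lemma A.1.** *The set $X=X^k$ satisfies $\mathbb B\subseteq X\subseteq2^{j_*}\mathbb B$ and has the following properties.*

*(i) If $v\in U_j$, every maximizer of $\langle v,\cdot\rangle$ over $X$ has norm at most $2^j$.*

*(ii) For $g\sim\mathcal N(0,I_n)$, we have $\mathbb E\,J_{X^\circ}(g)\le14\sqrt\ell$.*

*Proof.* By construction, $\mathbb B\subseteq X_j\subseteq2^j\mathbb B$ and the sets $U_j$ are increasing.

(i) Let $v\in U_j$, $i\ge j$ and $y\in Y_i$. Then $\langle y,v\rangle\le J_{X_i}(v)/\gamma<J_X(v)$. So every maximizer lies in $X_j$.

(ii) An ensemble has at most $M$ directions, so $\sum_v\nu_k(v)\le M$. Hence
$$|U_j|\le M\exp(4^j\ell)\le\exp(2\cdot4^j\ell).$$
We construct sets $F_j\subseteq2^{-j}\mathbb B$ with $|F_j|\le|U_j|$ such that
$$X_j^\circ\subseteq\gamma^j\,\mathrm{conv}\big(2^{-j}\mathbb B\cup F_0\cup\dots\cup F_{j-1}\big).\tag{3}$$
The case $j=0$ is immediate. Assume (3) for $j$, and put $W_j=\{v/J_{X_j}(v):v\in U_j\}\subseteq X_j^\circ$. The set $Y_j$ is the polar of $2^{-j-1}\mathbb B\cup\gamma W_j$. By the bipolar theorem,
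$$X_{j+1}^\circ\subseteq Y_j^\circ=\mathrm{conv}\big(2^{-j-1}\mathbb B\cup\gamma W_j\big).$$
For each $w\in W_j$, (3) expresses $\gamma^{-j}w$ as a convex combination of points of $F_0,\dots,F_{j-1}$ and a single point of $2^{-j}\mathbb B$. Let $F_j$ collect these single points. Then $\gamma W_j\subseteq\gamma^{j+1}\mathrm{conv}(F_0\cup\dots\cup F_j)$, which proves (3) for $j+1$.

Let $\zeta$ be the maximum of $\langle f,g\rangle$ over $f\in\{0\}\cup\bigcup_jF_j$. For $t\ge3\sqrt\ell\ge3$,
$$\Pr(\zeta>t)\le\sum_j\exp\big(4^j(2\ell-t^2/2)\big)\le\sum_j\exp(-4^jt^2/4)\le2e^{-t^2/4}.$$
Integrating gives $\mathbb E\zeta\le3\sqrt\ell+1$. Also $\mathbb E\,2^{-j_*}\|g\|\le\sqrt\ell$ and $\gamma^{j_*}\le e$. Therefore (3) gives $\mathbb E\,J_{X^\circ}(g)\le e(4\sqrt\ell+1)\le14\sqrt\ell$. ∎

### A.2 Entropy

**Lemma A.2.** *If the algorithm has secrecy at most $b$, then $\sum_k\mathrm{Ent}(x_k\mid\mathcal G^k)\le bK$.*

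*Proof.* Let $\Psi_k=\mathrm{Ent}(\Theta^{<k}\mid\mathcal G^k)$, so that $\Psi_1=0$. The action $x_k$ is a function of $(\Theta^k,\mathcal G^k)$, and $\mathcal G^{k+1}$ contains $(\mathcal G^k,x_k)$. The chain rule gives
$$\Psi_k+\mathrm{Ent}(\Theta^k\mid\mathcal G^k,\Theta^{<k})=\mathrm{Ent}(\Theta^{\le k}\mid\mathcal G^k)\ge\mathrm{Ent}(x_k\mid\mathcal G^k)+\Psi_{k+1}.$$
All terms are finite by induction. Summing over $k$ proves the claim. ∎

**Lemma A.3.** *Against Algorithm 1, one can write $x_k=y_k+v_k$ with $\|v_k\|\le1$ so that, for every $\vartheta$,*
$$\mathbb E\sum_k\|y_k\|^2\le5K,\qquad\mathbb E\sum_k\|x_k\|^2\le12K.$$

*Proof.* If $x_k=0$, take $y_k=v_k=0$. Otherwise, take a member that attains the maximum at $x_k$. Its slope is nonzero, since otherwise $a_0$ would be a maximizer. Let $v_k$ be its direction. The action $x_k$ maximizes $\langle v_k,\cdot\rangle$ over $X^k+\mathbb B$. Hence $x_k=y_k+v_k$, where $y_k$ maximizes $\langle v_k,\cdot\rangle$ over $X^k$.

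For all $y\in X^k$ we have $\langle x_k-y_k,y-y_k\rangle\le0$. So $y_k$ is the projection of $x_k$ onto $\mathrm{conv}\,X^k$, and $v_k$ is determined by $x_k$ and the view. If $p_k$ is the conditional mass function of $x_k$ given $\mathcal G^k$, it follows that $p_k(x_k)\le\nu_k(v_k)$.

Suppose that $\|y_k\|>1$, and choose $j<j_*$ with $2^j<\|y_k\|\le2^{j+1}$. Lemma A.1(i) gives $v_k\notin U_j$, so $\log(1/p_k(x_k))\ge4^j\ell\ge\ell\|y_k\|^2/4$. In all cases, therefore,
$$\|y_k\|^2\le1+\frac4\ell\log\frac1{p_k(x_k)}.$$
The first bound follows from Lemma A.2 and $b\le\ell$. The second follows from $\|x_k\|^2\le2\|y_k\|^2+2$. ∎

### A.3 Information

Let $\epsilon^2=n/(64K)$, and draw $\vartheta$ from $\mathcal N(0,\epsilon^2I_n)$ conditioned on $\|\vartheta\|\le2\epsilon\sqrt n$. By Markov's inequality, the conditioning event has probability at least $3/4$. Since $K\ge16d^3$, we have $R\|\vartheta\|\le n^{3/2}/\sqrt{\ell K}\le1/4$, so the MDP is valid.

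**Lemma A.4.** *For every $k\le K$, the mutual information satisfies $\mathsf I(\vartheta;\mathcal G^k)\le n$.*

*Proof.* Reveal the view in chronological order. By (2), only the states $s_2^\tau$ contribute to the chain rule.

The posterior given $(\mathcal G^\tau,x_\tau)$ has density proportional to that of $\mathcal N(0,\epsilon^2I)$ times a log-concave function. By Lemma D.1, its covariance is at most $\epsilon^2I$. Let $q=\frac12+\langle x_\tau,\vartheta\rangle$, and let $\bar q\in[\frac14,\frac34]$ be its posterior mean. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathsf I(\vartheta;s_2^\tau\mid\mathcal G^\tau,x_\tau)\le\mathbb E\frac{(q-\bar q)^2}{\bar q(1-\bar q)}\le\frac{16}3\epsilon^2\,\mathbb E\|x_\tau\|^2.$$
By Lemma A.3, these terms sum to at most $64\epsilon^2K=n$. ∎

### A.4 Regret Bound

*Proof of Theorem 4.3.* Fix a set $X$ that Algorithm 1 can produce. The prior density is at most $\frac43(2\pi\epsilon^2)^{-n/2}$. By Lemmas A.1(ii) and D.2,
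$$\Pr\big(J_X(\vartheta)\le t\big)=\Pr(\vartheta\in tX^\circ)\le\frac43\left(\frac{14\sqrt{2e\ell}\;t}{\epsilon n}\right)^n\le\left(\frac{44\sqrt\ell\,t}{\epsilon n}\right)^n.$$
Take $t=c_1\epsilon n/\sqrt\ell$ with $c_1=e^{-4}/44$. The right side is then $e^{-4n}$.

The set $X^k$ is a function of $\mathcal G^k$. So the event $\{J_{X^k}(\vartheta)\le t\}$ has probability at most $e^{-4n}$ under the product of the laws of $\vartheta$ and $\mathcal G^k$. Let $p$ be its probability under their joint law. Data processing and Lemma A.4 give $4np-\log2\le n$, so $p\le1/2$. As $J_{X^k}\ge0$, we obtain $\mathbb E\,J_{X^k}(\vartheta)\ge t/2$.

By (1), the regret of episode $k$ is
$$(H-1)\big(J_{X^k}(\vartheta)+\|\vartheta\|-\langle y_k+v_k,\vartheta\rangle\big)\ge(H-1)\big(J_{X^k}(\vartheta)-2\epsilon\sqrt n\,\|y_k\|\big).$$
Lemma A.3 and the Cauchy–Schwarz inequality give $\mathbb E\sum_k\|y_k\|\le\sqrt5K$. Hence
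$$\mathbb E\,\mathrm{Regret}(K)\ge(H-1)K\epsilon\sqrt n\left(\frac{c_1}2\sqrt{\frac n\ell}-2\sqrt5\right).$$
If $c_0$ is small enough, the bracket is at least $\frac{c_1}4\sqrt{n/\ell}$. The regret, averaged over the prior, is then at least $\frac{c_1}{32}(H-1)n^{3/2}\sqrt{K/\ell}$. Some $\vartheta$ attains at least the average. ∎

*Proof of Theorem 4.4.* Take $R=1$, and draw $\vartheta$ uniformly from the sphere of radius $1/4$. With secrecy $0$, the slopes $u_1,\dots,u_M$ are functions of the view. Since $M-1<n$, there is a unit vector $x$ orthogonal to $u_1,\dots,u_{M-1}$. Choose its sign so that $\langle u_M,x\rangle\le0$, and offer the menu $\{0,x\}$.

No member strictly prefers $x$ to $0$, so the algorithm always plays $0$. The view is therefore independent of $\vartheta$. By (1), each episode has expected regret
$$(H-1)\,\mathbb E\langle x,\vartheta\rangle^+=\frac{H-1}8\cdot\frac{\mathbb E|g_1|}{\mathbb E\|g\|}\ge\frac{H-1}8\sqrt{\frac2{\pi n}}\ge\frac{H-1}{11\sqrt d},$$
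where $g\sim\mathcal N(0,I_n)$. ∎

## B Matching Upper Bounds

### B.1 Polytopes

**Lemma B.1.** *The following hold in every dimension $n\ge1$.*

*(a) For $N\ge2n$, there is a set $Z\subset\mathbb R^n$ with $|Z|\le N$, $\mathbb B\subseteq\mathrm{conv}\,Z$ and*
$$\max_{z\in Z}\|z\|\le C\sqrt{\log(2n)}\,\max\big\{1,\sqrt{n/\log(eN)}\big\}.$$

*(b) For $\delta'\in(0,1)$, there is a set $Z$ of $n+1$ points of norm $\sqrt{2n\log((n+1)/\delta')}$ with the following property. For each $y\in\mathbb B$ and a uniformly random orthogonal matrix $O$, $\Pr(y\notin\mathrm{conv}(OZ))\le\delta'$.*

*Proof.* (a) If $N<25n^2$, take the points $\pm\sqrt n\,e_i$. Otherwise, let $q=\min\{n,\lfloor\frac12\log_5N\rfloor\}$ and split the coordinates into $p=\lceil n/q\rceil$ blocks of size at most $q$.

The unit sphere of each block has a $\frac12$-net of size at most $5^q$. The convex hull of this net contains the block's ball of radius $\frac12$. The block norms of any $y\in\mathbb B$ sum to at most $\sqrt p$. So the union of the nets, scaled by $2\sqrt p$, has $\mathbb B$ in its convex hull. It has at most $n\sqrt N\le N$ points.

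(b) A centered regular simplex with vertices $\rho f_i$, where $\|f_i\|=1$, equals $\{y:\langle y,f_i\rangle\ge-\rho/n\text{ for all }i\}$. By Lemma D.2, the failure probability is at most $(n+1)e^{-\rho^2/(2n)}$. ∎

In Algorithm 2, we use part (a) with $N=M$ if $M\ge2n$. Otherwise we use part (b) with $\delta'=\delta/(4KH)$. Define
$$L=\log(dHK/\delta),\qquad\bar\rho=2+\max_{z\in Z}\|z\|=\tilde O(\kappa),$$
$$\beta=C_1H\sqrt{dL},\qquad\Gamma=C_2d^3HL^2,\qquad\alpha=\frac{K^{-1/4}}{4C_3H\bar\rho\,\Gamma dL}.$$
The constants $C_1,C_2,C_3\ge1$ are chosen large enough, in this order. Note that $\alpha\Gamma\le1$.

### B.2 Concentration

For a function $V$, let
$$\eta_h^\tau[V]=V(s_{h+1}^\tau)-\mathbb P_hV(s_h^\tau,a_h^\tau),\qquad S_h^k[V]=\sum_{\tau<k}\omega_h^\tau\phi_h^\tau\,\eta_h^\tau[V].$$
Since $\det\Lambda_h^k\le(1+K)^d$, there are $O(dHL)$ updates. Thus every $V_h^k$ belongs to the deterministic class $\mathcal C$ of functions
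$$s\mapsto\min\Big\{H,\ \min_i\max_{a,\,z\in Z}\phi(s,a)^\top\big(\theta_i+G_i(1,z)\big)\Big\}^+,$$
where $i$ takes $O(dHL)$ values, $\|\theta_i\|\le2HK$ and $\|G_i\|_{\rm op}\le\beta$.

Moving every $\theta_i$ and $G_i$ by at most $\varepsilon$ changes the function by at most $\bar\rho\varepsilon$. So $\mathcal C$ has a $(1/K)$-cover $\mathcal C'\subseteq\mathcal C$ in the supremum norm with $\log|\mathcal C'|=O(d^3HL^2)$. Let $\mathcal B'$ be a minimal $(1/K)$-net of the unit ball of $\mathbb R^d$. We choose $C_2$ so that $\Gamma\ge\log(4H|\mathcal C'||\mathcal B'|/\delta)$.

**Lemma B.2.** *With probability at least $1-\delta/4$, for all $k$, $h$ and $V\in\mathcal C$,*
$$\big\|S_h^k[V-V_{h+1}^*]\big\|_{(\Lambda_h^k)^{-1}}\le\alpha^2\Gamma\sum_{\tau<k}\mathbb P_h|V-V_{h+1}^*|(s_h^\tau,a_h^\tau)+7H.$$

*Proof.* Fix $h$, $V\in\mathcal C'$ and $\psi\in\mathcal B'$, and put $f=V-V_{h+1}^*$. Let $[\cdot]_\alpha$ denote clipping to $[-\alpha,\alpha]$. The variables
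$$\chi_\tau=\big[\omega_h^\tau\psi^\top\phi_h^\tau\big]_\alpha\;\eta_h^\tau[f]\,/\,(2\alpha H)$$
are martingale differences bounded by 1. Their conditional variances are at most $\mathbb P_h|f|(s_h^\tau,a_h^\tau)/(4H)$. Lemma D.4 with $\lambda=\alpha\Gamma$ and a union bound give, for all $k$,
$$\sum_{\tau<k}\big[\omega_h^\tau\psi^\top\phi_h^\tau\big]_\alpha\,\eta_h^\tau[f]\le\alpha^2\Gamma\sum_{\tau<k}\mathbb P_h|f|(s_h^\tau,a_h^\tau)+2H.$$
Passing from the nets to all $V\in\mathcal C$ and $\|\psi\|\le1$ adds at most $2H+2\alpha+\alpha^2\Gamma\le5H$.

Now let $\|\psi\|_{\Lambda_h^k}\le1$. Then $\|\psi\|\le1$, and for $\tau<k$,
$$|\omega_h^\tau\psi^\top\phi_h^\tau|\le\omega_h^\tau\|\phi_h^\tau\|_{(\Lambda_h^\tau)^{-1}}\|\psi\|_{\Lambda_h^\tau}\le\alpha.$$
So the clipping is inactive. Taking the supremum over such $\psi$ proves the lemma. ∎

For an update $k$, let $\theta_h^k=w_h+\int V_{h+1}^k\,d\mu_h$. Then $\phi^\top\theta_h^k=r_h+\mathbb P_hV_{h+1}^k$ and $\|\theta_h^k\|\le2H\sqrt d$. Write $\theta_h^k=\hat\theta_h^k+\beta A(t,y)$ with $t\in\mathbb R$ and $y\in\mathbb R^n$. For every episode $\tau$, let $\Delta_h^\tau=V_h^\tau-V_h^{\pi^\tau}$.

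**Definition B.3** (Good event). On the good event, Lemma B.2 holds, and so do the following for all $k$ and $h$.

1. $\|S_h^k[V_{h+1}^*]\|_{(\Lambda_h^k)^{-1}}\le CH\sqrt{dL}$.
2. $\big|\sum_{\tau\le k}\sum_{h'\ge h}\eta_{h'}^\tau[\Delta_{h'+1}^\tau]\big|\le CH\sqrt{HKL}$.
3. If $k$ is an update and $\|y\|\le1$, then $y\in\mathrm{conv}(OZ)$.

Each item fails with probability at most $\delta/4$. For item 1, apply Lemma D.3(a) to the features $\sqrt\omega\,\phi$ and the noise $\sqrt\omega\,\eta$. Item 2 is Azuma's inequality. Item 3 follows from Lemma B.1, because $O$ is drawn after $y$ is determined. The good event thus has probability at least $1-\delta$, and we work on it in the next subsection.

### B.3 Optimism and Regret Bound

Call step $h$ of update $k$ *valid* if, for all $(s,a)$,
$$0\le Q_h^k-r_h-\mathbb P_hV_{h+1}^k\le\beta\bar\rho\,\|\phi\|_{(\Lambda_h^k)^{-1}}.\tag{4}$$
If all steps computed so far are valid, induction shows that all functions computed so far satisfy $Q_h^k\ge Q_h^*$ and $V_h^k\ge V_h^*$.

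**Lemma B.4.** *Suppose that all updates in episodes $1,\dots,k$ are valid. Then $\mathrm{Regret}(k)$ and each sum $\sum_{\tau\le k}\mathbb P_h\Delta_{h+1}^\tau(s_h^\tau,a_h^\tau)$ are at most*
$$\bar R=C_3H\beta\bar\rho\,\big(\sqrt{dKL}+dL/\alpha\big).$$

*Proof.* Put $\xi_h^\tau=\|\phi_h^\tau\|_{(\Lambda_h^\tau)^{-1}}$. Greediness and $Q_h^\tau\ge0$ give $V_h^\tau(s_h^\tau)\le Q_h^\tau(s_h^\tau,a_h^\tau)$. Apply (4) at the most recent update, and then Lemma D.3(c). This yields
$$\Delta_h^\tau(s_h^\tau)\le\mathbb P_h\Delta_{h+1}^\tau(s_h^\tau,a_h^\tau)+\sqrt2\beta\bar\rho\,\xi_h^\tau.$$
By definition,
$$\mathbb P_h\Delta_{h+1}^\tau(s_h^\tau,a_h^\tau)=\Delta_{h+1}^\tau(s_{h+1}^\tau)-\eta_h^\tau[\Delta_{h+1}^\tau].$$

Lemma D.3(b) gives $\sum_\tau\omega_h^\tau(\xi_h^\tau)^2\le2dL$. So the terms $\xi_h^\tau$ with $\omega_h^\tau=1$ sum to at most $\sqrt{2dKL}$. Each remaining term equals $\omega_h^\tau(\xi_h^\tau)^2/\alpha$, so these sum to at most $2dL/\alpha$.

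Unroll the two displayed relations over the steps, sum over $\tau$, and use item 2 of the good event. This bounds both the stated sums and $\sum_\tau\Delta_1^\tau(s_1^\tau)$ by $\bar R$. The last quantity dominates the regret, since $V_1^\tau\ge V_1^*$. ∎

*Proof of Theorem 4.5.* We prove that every step is valid, in the order in which the steps are computed. Consider step $h$ of update $k$. For $\tau<k$, monotonicity and the induction hypothesis give
$$0\le V_{h+1}^k-V_{h+1}^*\le\Delta_{h+1}^\tau.$$
We also have $\Lambda_h^k(\hat\theta_h^k-\theta_h^k)=S_h^k[V_{h+1}^k]-\theta_h^k$. Split $V_{h+1}^k$ into $V_{h+1}^*$ and the remainder. Item 1 and Lemmas B.2 and B.4 then give
$$\|\hat\theta_h^k-\theta_h^k\|_{\Lambda_h^k}\le\big(CH\sqrt{dL}+7H+2H\sqrt d\big)+\alpha^2\Gamma\bar R.$$
The bracket is at most $\beta/2$ by the choice of $C_1$. Since $\alpha K^{1/4}\le1$,
$$\alpha^2\Gamma\bar R\le C_3H\beta\bar\rho\,\Gamma\cdot2\alpha K^{1/4}dL=\beta/2.$$
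Thus $t^2+\|y\|^2\le1$, and item 3 gives $y\in\mathrm{conv}(OZ)$.

Every feature satisfies $\phi^\top Ae_1=1/\|o\|_{\Lambda_h^k}>0$. Therefore
$$\phi^\top\theta_h^k\le\phi^\top\big(\hat\theta_h^k+\beta A(1,y)\big)\le Q_h^k.$$
Each member is within $\beta\bar\rho$ of $\theta_h^k$ in the $\Lambda_h^k$-norm, which gives the upper bound in (4). This completes the induction.

Lemma B.4 now gives
$$\mathrm{Regret}(K)\le\bar R=\tilde O\big(\kappa dH^2\sqrt K+\kappa^2d^{11/2}H^4K^{1/4}\big).$$
The theorem follows because $\kappa^2\le d$. ∎

### B.4 Trading Members for Secrecy

*Proof of Theorem 4.6.* Write $\phi_k=\phi(s_1^k,a_1^k)$. The return of episode $k$ lies in $[0,H]$ and has conditional mean $\phi_k^\top\theta^*$, where $Q_1^*=\phi^\top\theta^*$ and $\|\theta^*\|\le2H\sqrt d$.

Let $\hat\theta^k$ be the ridge estimate from past returns, with $\Lambda^k=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$. In this proof, $L=\log(2dHK)$ and $\beta=CH\sqrt{dL}$. Let $\mathcal E_k$ be the event that $\|\hat\theta^\tau-\theta^*\|_{\Lambda^\tau}\le\beta-1$ for all $\tau\le k$. It is determined by $\mathcal G^k$, and Lemma D.3(a) gives $\Pr(\mathcal E_K)\ge1-1/K$.

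*The algorithm.* Let $\mathcal N$ be a $(1/K)$-net of the set
$$\{\theta:\|\theta\|\le2H\sqrt d,\ \ 0\le\phi(s,a)^\top\theta\le H\text{ for all }s,a\},$$
contained in that set and with $\log|\mathcal N|=O(dL)$. Let $\mathcal N_k$ consist of the net points with $\|\theta-\hat\theta^\tau\|_{\Lambda^\tau}\le\beta$ for all $\tau\le k$. On $\mathcal E_k$, it contains the net point $\bar\theta$ nearest to $\theta^*$.

Take $Z\subset\mathbb R^d$ from Lemma B.1(a) with $N=M\lfloor e^b\rfloor$. Since $\log(eN)\ge\ell/2$, its radius is $\rho=\tilde O(\kappa)$. Partition $Z$ into at most $\lfloor e^b\rfloor$ groups of size at most $M$. Put $J_k(\theta)=\max_a\phi(s_1^k,a)^\top\theta$ and $\lambda=\sqrt{dL/K}/H$.

If $\mathcal N_k$ is empty, use the zero ensemble. Otherwise:

1. Privately draw $\theta\in\mathcal N_k$ with probability $q_k(\theta)\propto\exp\big(\lambda\sum_{\tau<k}J_\tau(\theta)\big)$.
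2. Privately draw $z\in Z$ so that $\hat\theta^k+\beta(\Lambda^k)^{-1/2}z$ has conditional mean $\theta$. This is possible because $\mathbb B\subseteq\mathrm{conv}\,Z$.
3. At step 1, use the members $\hat\theta^k+\beta(\Lambda^k)^{-1/2}z'$ for all $z'$ in the group of $z$. Use zero members at later steps.

Given the view, at most $e^b$ ensembles are possible. So the secrecy is at most $b$.

*The regret.* Let $Q^k$ be the ensemble's value at the played action. The function $J_k$ is convex and determined by the view. On $\mathcal E_k$, Jensen's inequality and the Cauchy–Schwarz inequality give
$$\mathbb E[Q^k\mid\mathcal G^k]\ge\sum_\theta q_k(\theta)J_k(\theta),\qquad Q^k-\phi_k^\top\theta^*\le\beta(1+\rho)\|\phi_k\|_{(\Lambda^k)^{-1}}.\tag{5}$$

By Hoeffding's lemma, episode $k$ multiplies the total weight by at most $\exp\big(\lambda\sum_\theta q_k(\theta)J_k(\theta)+\lambda^2H^2/8\big)$. Deleting points only reduces that total. Comparing it with the weight of $\bar\theta$ gives, on every sample path,
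$$\sum_k\mathbf 1_{\mathcal E_k}\Big(J_k(\bar\theta)-\sum_\theta q_k(\theta)J_k(\theta)\Big)\le\frac{\log|\mathcal N|}\lambda+\frac{\lambda H^2K}8=O(H\sqrt{dKL}).\tag{6}$$

The regret of episode $k$ is $J_k(\theta^*)-\phi_k^\top\theta^*$, and $J_k(\theta^*)\le J_k(\bar\theta)+1/K$. Combining (5), (6) and Lemma D.3(b),
$$\mathbb E\,\mathrm{Regret}(K)\le H+1+O(H\sqrt{dKL})+\beta(1+\rho)\sqrt{2dKL}=\tilde O(\kappa dH\sqrt K).\qquad∎$$

## C Lower Bound with General Function Approximation

*Proof of Theorem 4.10.* The states are $s_\pm$ and the compact sets $D\subseteq\mathbb B\subset\mathbb R^n$. The states $s_+$ and $s_-$ are absorbing, with rewards 1 and 0. The actions are a separate default action $a_0$ and the points of $\mathbb B$.

In state $D$, the action $a_0$ earns $1/4$ and moves to $s_\pm$ with probability $1/2$ each. An action $x\in D$ earns $0$ and moves to $s_\pm$ with probability $\frac12\pm\langle x,\vartheta\rangle$, where $\|\vartheta\|=1/2$. Points outside $D$ are identified with $a_0$. Playing $a_0$ has regret $1/4$ whenever $2\vartheta\in D$.

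Let $\mathcal F$ consist of the functions
$$f(D,a_0)=t+\tfrac14,\qquad f(D,x)=t+\langle u,x\rangle\ \ (x\in D),\qquad f(s_\pm,\cdot)=t_\pm,$$
with $t\in[0,2]$, $\|u\|\le\min\{t,2-t\}\le1$ and $t_\pm\in[0,3]$. This class is convex and $[0,3]$-valued. The backup of $V:\mathcal S\to[0,2]$ belongs to it, with
$$t=\tfrac12\big(V(s_+)+V(s_-)\big),\qquad u=\big(V(s_+)-V(s_-)\big)\vartheta.$$
Up to a fixed offset, $\mathcal F$ is linear in $n+3$ parameters, with parameters and features of bounded norm. Such a class has eluder dimension and log covering number $O(n\log(2/\varepsilon))$ (Russo & Van Roy, 2013).

Draw $2\vartheta$ uniformly from the unit sphere. For any fixed $u$ with $\|u\|\le1$, Lemma D.2 gives
$$\Pr\big(\langle u,2\vartheta\rangle>1/4\big)\le e^{-n/32}.\tag{7}$$

(a) Offer the menu $D=\{x\in\mathbb B:\langle u_m,x\rangle\le1/4\text{ for all }m\}$. Every member is maximized at $a_0$, so $a_0$ is always played and the view is independent of $\vartheta$. By (7), each menu contains $2\vartheta$ with probability at least $1-Me^{-n/32}$.

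(b) Fix the initial state $D=\{2\vartheta\}$. We take each regression output to be a function of its objective and of independent coins. Consider a copy of the algorithm that is forced to play $a_0$ at step 1. The value $f(D,a_0)$ does not depend on $D$, and the observed transitions do not depend on $\vartheta$. So all of the copy's objectives, and all $KM$ of its step-1 slopes, are independent of $\vartheta$.

By (7), with probability at least $1-KMe^{-n/32}$, none of its members ever strictly prefers $2\vartheta$ to $a_0$. Taking maxima and truncating preserve this property. On that event the real algorithm, run with the same coins, coincides with the copy and has regret $K/4$. ∎

## D Auxiliary Lemmas

**Lemma D.1** (Brascamp & Lieb, 1976). *A probability density on $\mathbb R^n$ proportional to $e^{-\|x\|^2/(2\epsilon^2)}$ times a log-concave function has covariance at most $\epsilon^2I$.*

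**Lemma D.2** (Urysohn's inequality and spherical caps; Artstein-Avidan et al., 2015; Ball, 1997). *For a convex body $Q\subset\mathbb R^n$ and $g\sim\mathcal N(0,I_n)$,*
$$\mathrm{vol}(Q)\le\mathrm{vol}(\mathbb B)\left(\frac{\mathbb EJ_Q(g)}{\mathbb E\|g\|}\right)^n.$$
*Moreover, $\mathrm{vol}(\mathbb B)\le(2\pi e/n)^{n/2}$ and $\mathbb E\|g\|\ge\sqrt{n/2}$. A uniformly random unit vector $v$ satisfies $\Pr(v_1>t)\le e^{-nt^2/2}$ for all $t\ge0$.*

**Lemma D.3** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 11–12). *Let $x_\tau\in\mathbb R^d$ be predictable with $\|x_\tau\|\le1$, and let $\Lambda^k=I+\sum_{\tau<k}x_\tau x_\tau^\top$.*

*(a) If $\eta_\tau$ are martingale differences with $|\eta_\tau|\le H$, then with probability at least $1-\delta$, for all $k$,*
$$\Big\|\sum_{\tau<k}x_\tau\eta_\tau\Big\|^2_{(\Lambda^k)^{-1}}\le H^2\big(d\log(1+k)+2\log(1/\delta)\big).$$

*(b) $\sum_{k\le K}\|x_k\|^2_{(\Lambda^k)^{-1}}\le2d\log(1+K)$.*

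*(c) If $k'\le k$ and $\det\Lambda^k\le2\det\Lambda^{k'}$, then $\|x\|^2_{(\Lambda^{k'})^{-1}}\le2\|x\|^2_{(\Lambda^k)^{-1}}$ for all $x$.*

**Lemma D.4** (Freedman, 1975). *Let $\chi_\tau$ be martingale differences with $|\chi_\tau|\le1$ and conditional variances $\sigma_\tau^2$, and fix $\lambda\in(0,1]$. With probability at least $1-\delta$, for all $k$,*
$$\sum_{\tau<k}\chi_\tau\le\lambda\sum_{\tau<k}\sigma_\tau^2+\frac{\log(1/\delta)}\lambda.$$
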